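\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathabx}
\numberwithin{equation}{section}
\newcommand{\sect}[1]{\refstepcounter{section}%
  \begin{center}{\sc \thesection. #1}\end{center}}
\newtheoremstyle{scit}{8pt}{8pt}{\itshape}{\parindent}{\scshape}{.}{.5em}{}
\newtheoremstyle{scrm}{8pt}{8pt}{\upshape}{\parindent}{\scshape}{.}{.5em}{}
\theoremstyle{scit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{scrm}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cH}{{\mathcal H}}

\begin{document}

\begin{center}
{\bf A RESOLVENT PROOF OF LENCZEWSKI'S DECOMPOSITIONS\\
OF THE FREE ADDITIVE CONVOLUTION}\\[15pt]
Claude. Autonomous unpublished manuscript
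\end{center}

\begin{abstract}
Lenczewski proved that the free additive convolution of two compactly supported
probability measures is a limit of monotone, and also of boolean, convolutions of
their alternating orthogonal convolutions. We give a short self-contained proof. A
one-line recursion for the resolvent of the sum of two free variables expresses the
approximation error as the expectation of a single alternating product, and the
Cauchy--Schwarz inequality bounds it. This also gives an explicit geometric rate at
every point of the upper half-plane. No partitions, R-transforms, fixed point
theorems or analytic continuation are used.
\end{abstract}

\sect{Introduction}

Let $X_1$ and $X_2$ be free bounded self-adjoint random variables with distributions
$\mu$ and $\nu$ in a state $\varphi$. The addition problem of free probability asks
how to compute the distribution $\mu\boxplus\nu$ of $X_1+X_2$ from $\mu$ and $\nu$.
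Its solutions are phrased in terms of the transforms
\begin{equation}
G_\mu(z)=\int\frac{\mu(dt)}{z-t},\qquad
F_\mu(z)=\frac{1}{G_\mu(z)},\qquad
K_\mu(z)=z-F_\mu(z),
\end{equation}
defined on the upper half-plane $\C^+$. Voiculescu's solution \cite{V86}, the
additivity of the R-transform, requires inverting $G_\mu$ and $G_\nu$ under
composition.

Lenczewski \cite{L} found a solution which requires only substitutions. He introduced
the {\it orthogonal convolution} $\mu\vdash\nu$, which satisfies
$K_{\mu\,\vdash\,\nu}(z)=K_\mu(z-K_\nu(z))$, and its alternating iterates
\begin{equation}\label{iter}
\mu\vdash_0\nu=\mu,\qquad \mu\vdash_m\nu=\mu\vdash(\nu\vdash_{m-1}\mu).
\end{equation}
His main result \cite[Theorems 8.4 and 9.3]{L} says that, for compactly supported
$\mu$ and $\nu$,
\begin{align}
K_{\mu\,\boxright\,\nu}(z)&=\lim_{m\to\infty}K_{\mu\,\vdash_m\nu}(z),\label{A}\\
K_{\mu\,\boxplus\,\nu}(z)&=\lim_{m\to\infty}
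 \bigl(K_{\mu\,\vdash_m\nu}(z)+K_{\nu\,\vdash_m\mu}(z)\bigr),\label{B}\\
F_{\mu\,\boxplus\,\nu}(z)&=\lim_{m\to\infty}F_\mu(F_{\nu\,\vdash_m\mu}(z)),\label{C}
\end{align}
uniformly on compact subsets of $\C^+$. Here $\mu\boxright\nu$ is the {\it s-free
convolution}, the distribution of one of the two branches of $X_1+X_2$. The proof in
\cite{L} computes $K_{\mu\,\vdash\,\nu}$ by bijections between families of
partitions. It then splits $X_1$ and $X_2$ into infinite sums of replicas, verifies
orthogonal, boolean and monotone independence for various parts of these sums, and
compares moments.

Two other routes are now available. Belinschi and Bercovici \cite{BB} obtained the
subordination functions of Voiculescu \cite{V93} and Biane \cite{Bi} as
Denjoy--Wolff points of the map $w\mapsto z-K_\nu(z-K_\mu(w))$ and of its twin. This
yields (\ref{B}) and (\ref{C}) for arbitrary probability measures. It relies on the
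iteration theory of analytic maps for the existence of the limit, and on the
additivity of the R-transform for its identification; see also \cite[Section 5]{S}.
Jekel and Liu \cite[Sections 5--6]{JL} derived the decompositions, in the
operator-valued setting, from composition and continuity theorems for convolutions
indexed by trees. Their convolutions were extended to measures with unbounded support
in \cite{DJW}. Further treatments of the s-free convolution are due to Nica \cite{N}
and Liu \cite{Liu}.

The proof given here needs none of these theories, because it writes down the limit
in advance and computes the error exactly. Put $R=(z-X_1-X_2)^{-1}$. We show that
\begin{equation}\label{idea}
K_{\mu\,\boxright\,\nu}(z)=\frac{\varphi(X_1R)}{\varphi(R)}
=K_{\mu\,\vdash_m\nu}(z)+\frac{\varphi(p_{m+1}\cdots p_1Y_0R)}{\varphi(R)},
\end{equation}
where $Y_0\in\{X_1,X_2\}$ and the $p_j$ are centered functions of $X_1$ and $X_2$ in
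turn. The product of the $L^2$-norms of the $p_j$ decays geometrically, which is
(\ref{A}). Formula (\ref{B}) then amounts to $X_1R+X_2R=zR-1$, and (\ref{C}) is the
same formula with one index shifted.

Two ingredients are borrowed. The $p_j$ are the centered resolvents from the proofs
of the additivity of the R-transform by Haagerup \cite{H} and Lehner \cite{Le}; see
also \cite[Section 2.5]{T} and \cite{CJ}. In those proofs the two spectral parameters
are first matched by inverting Cauchy transforms, and a Neumann series is then summed
where it converges. Here the parameters run along the finite iteration (\ref{iter}),
so there is no equation to solve and no series to sum. Secondly, the ratio
$\varphi(X_1R)/\varphi(R)$ comes from the work of Pastur and Vasilchuk \cite{PV} on
sums of random matrices, and is used in \cite{K,BES} to define approximate
subordination functions. What is new, to our knowledge, is the recursion (\ref{rec})
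behind the second equality in (\ref{idea}), with the estimate that it gives. As in the
theorem of \cite{L}, all our measures are scalar and compactly supported.

Section 2 fixes the operator model and computes the norm of a centered resolvent.
Section 3 derives the transform of the orthogonal convolution from its operator
definition. Section 4 contains the main argument and proves (\ref{A}). Formulas
(\ref{B}) and (\ref{C}) follow in Section 5. From \cite{L} we take only definitions.

\bigskip
\sect{Preliminaries}

Throughout, $\mu_1=\mu$ and $\mu_2=\nu$ are probability measures supported in
$[-M,M]$, where $M>0$. We use the standard model of freeness \cite{VDN}. Let $x_i$ be
multiplication by the variable $t$ on $\cH_i=L^2(\mu_i)$, let $\xi_i$ be the constant
function $1$, and put $\cH_i^0=\cH_i\ominus\C\xi_i$. The free product space is
\begin{equation}\label{fock}
\cH=\C\xi\oplus\bigoplus_{n\geq1}\;\bigoplus_{i_1\neq i_2\neq\dots\neq i_n}
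\cH_{i_1}^0\otimes\dots\otimes\cH_{i_n}^0,
\end{equation}
with the state $\varphi(T)=\langle T\xi,\xi\rangle$. Let ${\mathcal L}_i$ be the sum
of $\C\xi$ and the summands with $i_1\neq i$. Omitting the factors $\xi_i$ and $\xi$
from tensors (an empty tensor is read as $\xi$) identifies
$\cH_i\otimes{\mathcal L}_i$ with $\cH$, and we put $X_i=x_i\otimes1$. Then
$\|X_i\|\leq M$, the distribution of $X_i$ is $\mu_i$, and $\mu\boxplus\nu$ is by
definition the distribution of $X_1+X_2$.

If $i_1,\dots,i_n$ alternate, $n\geq1$, and $f_1,\dots,f_n$ are continuous functions
with $\int f_r\,d\mu_{i_r}=0$, then the definition of $X_i$ gives
\begin{equation}\label{word}
f_1(X_{i_1})\cdots f_n(X_{i_n})\,\xi=f_1\otimes\dots\otimes f_n .
\end{equation}
This vector is orthogonal to $\xi$ and has norm $\|f_1\|\cdots\|f_n\|$. Norms of
functions are always $L^2$-norms.

The {\it boolean} \cite{SW} and {\it monotone} \cite{M} convolutions are characterized
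by
\begin{equation}\label{bm}
K_{\mu\,\uplus\,\nu}=K_\mu+K_\nu,\qquad
F_{\mu\,\vartriangleright\,\nu}=F_\mu\circ F_\nu .
\end{equation}
For any probability measure $\sigma$ on the real line and $w\in\C^+$ we have
$\Im G_\sigma(w)=-\Im w\int|w-t|^{-2}\sigma(dt)<0$. In particular $G_\sigma(w)\neq0$
and $F_\sigma(w)\in\C^+$.

\begin{definition}
The {\it centered resolvent} of $\sigma$ at $w\in\C^+$ is the function
\begin{equation}\label{f}
f_{\sigma,w}(t)=\frac{F_\sigma(w)}{w-t}-1=\frac{t-K_\sigma(w)}{w-t}.
\end{equation}
\end{definition}

\begin{lemma}\label{cent}
If $\sigma$ is supported in $[-M,M]$ and $w\in\C^+$, then
\[
\int f_{\sigma,w}\,d\sigma=0,\qquad
\|f_{\sigma,w}\|^2=\frac{-\Im K_\sigma(w)}{\Im w},\qquad
0\leq-\Im K_\sigma(w)\leq\frac{M^2}{\Im w}.
\]
\end{lemma}

\begin{proof}
Write $f=f_{\sigma,w}$. Its mean is $F_\sigma(w)G_\sigma(w)-1=0$. Hence
\[
1+\|f\|^2=\|1+f\|^2=|F_\sigma(w)|^2\,\frac{-\Im G_\sigma(w)}{\Im w}
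=\frac{\Im F_\sigma(w)}{\Im w},
\]
which is the second claim. Now multiply $(w-t)f=t-K_\sigma(w)$ by $\bar f$, integrate
and take imaginary parts. We get
$\Im w\,\|f\|^2=\Im\int t\bar f\,d\sigma\leq M\|f\|$. Thus $\|f\|\leq M/\Im w$, and
the third claim follows from the second.
\end{proof}

\sect{Orthogonal convolution}

A reader who takes formula (\ref{orth}) below as the definition of $\mu\vdash\nu$ may
skip this section.

\begin{definition}[{\cite[Section 4]{L}}]
Let $P_i$ be the projection of $\cH_i$ onto $\C\xi_i$. The {\it orthogonal
convolution} $\mu\vdash\nu$ is the distribution of
$T=x_1\otimes P_2+(1-P_1)\otimes x_2$ with respect to the vector
$\xi_1\otimes\xi_2\in\cH_1\otimes\cH_2$.
\end{definition}

Since $T$ is bounded, $\mu\vdash\nu$ has compact support, and the iterates
(\ref{iter}) are well defined.

\begin{proposition}
For $z\in\C^+$,
\begin{equation}\label{orth}
K_{\mu\,\vdash\,\nu}(z)=K_\mu(F_\nu(z))=K_\mu(z-K_\nu(z)).
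\end{equation}
\end{proposition}

\begin{proof}
Put $w=F_\nu(z)$, $f=f_{\mu,w}$ and $g=w(z-x_2)^{-1}\xi_2$. Then $P_1f=0$ and
$P_2g=\xi_2$, so by (\ref{f})
\[
(z-T)(f\otimes g)=(w-x_1)f\otimes\xi_2=(x_1-K_\mu(w))\xi_1\otimes\xi_2 .
\]
Adding $(z-T)(\xi_1\otimes\xi_2)=(z-x_1)\xi_1\otimes\xi_2$, we obtain
\[
(z-T)(\xi_1\otimes\xi_2+f\otimes g)=(z-K_\mu(w))\,\xi_1\otimes\xi_2 .
\]
Apply $(z-T)^{-1}$ and take the inner product with $\xi_1\otimes\xi_2$. The result is
$1=(z-K_\mu(w))\,G_{\mu\,\vdash\,\nu}(z)$, which is (\ref{orth}).
\end{proof}

\sect{Subordinate branches}

Let $P_\xi$ be the projection of $\cH$ onto $\C\xi$, and let $Q$ be the projection
onto the sum of the summands of (\ref{fock}) with $i_n=1$. By the definition of $X_1$
and $X_2$, the projection $P=P_\xi+Q$ commutes with $X_1$, and $Q$ commutes with $X_2$.

\begin{definition}[{\cite[Sections 7--8]{L}}]
The {\it branch subordinate to} $X_1$ is the self-adjoint operator $B_1=PX_1+QX_2$.
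Its distribution in the state $\varphi$ is the {\it s-free convolution}
$\mu\boxright\nu$. Exchanging the indices $1$ and $2$ gives $\nu\boxright\mu$.
\end{definition}

The operators $PX_1$ and $QX_2$ are the sums of replicas denoted by $\rho_1(X_1)$ and
$\rho_2(X_2)$ in \cite{L}. From now on we fix $z\in\C^+$ and write
\[
y=\Im z,\qquad R=(z-X_1-X_2)^{-1},\qquad G=\varphi(R)=G_{\mu\,\boxplus\,\nu}(z).
\]
Then $\|R\|\leq1/y$, $G\neq0$ and
\begin{equation}\label{sum}
\varphi(X_1R)+\varphi(X_2R)=zG-1.
\end{equation}

\begin{lemma}\label{branch}
We have $K_{\mu\,\boxright\,\nu}(z)=\varphi(X_1R)/G$ and
$K_{\nu\,\boxright\,\mu}(z)=\varphi(X_2R)/G$.
\end{lemma}

\begin{proof}
Since $B_1P=B_1$, we have $(z-B_1)P=P(z-X_1-X_2)+P_\xi X_2$. Applying both sides to
$R\xi$ and using (\ref{sum}), we get
\[
(z-B_1)PR\xi=(1+\varphi(X_2R))\,\xi=(zG-\varphi(X_1R))\,\xi .
\]
Apply $(z-B_1)^{-1}$ and take the inner product with $\xi$. This gives
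$G=(zG-\varphi(X_1R))\,G_{\mu\,\boxright\,\nu}(z)$, which is the first formula. The
second follows by symmetry.
\end{proof}

\begin{theorem}\label{rate}
Let $\mu$ and $\nu$ be probability measures supported in $[-M,M]$. For every $m\geq0$
and $z\in\C^+$, with $y=\Im z$,
\begin{equation}\label{bound}
\bigl|K_{\mu\,\boxright\,\nu}(z)-K_{\mu\,\vdash_m\nu}(z)\bigr|
\leq|F_{\mu\,\boxplus\,\nu}(z)|\,\frac{M^2}{y^2}
\left(\frac{M^2}{M^2+y^2}\right)^{m/2}.
\end{equation}
In particular, {\rm(\ref{A})} holds uniformly on compact subsets of $\C^+$.
\end{theorem}

\begin{proof}
Put $n=m+1$. Let $Y_0,Y_1,\dots,Y_n$ alternate between $X_1$ and $X_2$, ending with
$Y_n=X_1$, and let $\sigma_j\in\{\mu,\nu\}$ be the distribution of $Y_j$. Starting
from $k_0=0$, define for $1\leq j\leq n$
\[
w_j=z-k_{j-1},\qquad k_j=K_{\sigma_j}(w_j),\qquad
f_j=f_{\sigma_j,w_j},\qquad p_j=f_j(Y_j).
\]
By Lemma \ref{cent} and induction, $\Im w_j\geq y$, so these are well defined. By
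(\ref{iter}) and (\ref{orth}), $k_n=K_{\mu\,\vdash_m\nu}(z)$.

Consider the operators $D_j=(Y_j-k_j)R$. By (\ref{f}), $Y_j-k_j=p_j(w_j-Y_j)$. Since
$Y_{j-1}+Y_j=X_1+X_2$, we also have $w_j-Y_j=R^{-1}+(Y_{j-1}-k_{j-1})$. Therefore
\begin{equation}\label{rec}
D_j=p_j(1+D_{j-1}),\qquad D_0=Y_0R,
\end{equation}
and so
\[
D_n=p_n+p_np_{n-1}+\dots+p_n\cdots p_1+p_n\cdots p_1Y_0R .
\]
Apply $\varphi$. On the right, every term but the last vanishes by (\ref{word}). On
the left we get $\varphi(X_1R)-k_nG$. Thus, by Lemma \ref{branch} and (\ref{word}),
\begin{equation}\label{err}
G\,\bigl(K_{\mu\,\boxright\,\nu}(z)-k_n\bigr)=\varphi(p_n\cdots p_1Y_0R)
=\langle Y_0R\xi,\;\bar f_1\otimes\dots\otimes\bar f_n\rangle .
\end{equation}

The first vector in this inner product has norm at most $M/y$. For the second, put
$d_j=-\Im k_j$, so that $d_0=0$ and $\Im w_j=y+d_{j-1}$. Lemma \ref{cent} gives
$0\leq d_j\leq M^2/y$ and
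\[
\prod_{j=1}^n\|f_j\|^2=\prod_{j=1}^n\frac{d_j}{y+d_{j-1}}
=\frac{d_n}{y}\prod_{j=1}^{m}\frac{d_j}{y+d_j}
\leq\frac{M^2}{y^2}\left(\frac{M^2}{M^2+y^2}\right)^{m}.
\]
The Cauchy--Schwarz inequality in (\ref{err}) now gives (\ref{bound}). On a compact
subset of $\C^+$, the function $F_{\mu\,\boxplus\,\nu}$ is bounded and $y$ is bounded
away from zero, so the convergence is uniform there.
\end{proof}

\sect{Decompositions of the free additive convolution}

It remains to add the two branches.

\begin{theorem}\label{main}
Let $\mu$ and $\nu$ be compactly supported probability measures on the real line. Then
\begin{equation}\label{dec}
\mu\boxplus\nu=(\mu\boxright\nu)\uplus(\nu\boxright\mu)
=\mu\vartriangleright(\nu\boxright\mu)=\nu\vartriangleright(\mu\boxright\nu),
\end{equation}
and, uniformly on compact subsets of $\C^+$,
\begin{align*}
K_{\mu\,\boxplus\,\nu}(z)&=\lim_{m\to\infty}
 \bigl(K_{\mu\,\vdash_m\nu}(z)+K_{\nu\,\vdash_m\mu}(z)\bigr),\\
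F_{\mu\,\boxplus\,\nu}(z)&=\lim_{m\to\infty}F_\mu(F_{\nu\,\vdash_m\mu}(z)).
\end{align*}
If both supports lie in $[-M,M]$, then in each formula the $m$-th term differs from
the limit by at most twice the right-hand side of {\rm(\ref{bound})}.
\end{theorem}

\begin{proof}
Divide (\ref{sum}) by $G$ and use Lemma \ref{branch}. We obtain
\begin{equation}\label{bool}
K_{\mu\,\boxright\,\nu}(z)+K_{\nu\,\boxright\,\mu}(z)=z-\frac1G
=K_{\mu\,\boxplus\,\nu}(z),
\end{equation}
which is the first equality in (\ref{dec}). Theorem \ref{rate}, applied to
$(\mu,\nu)$ and to $(\nu,\mu)$, now gives the first limit with its error bound. Next,
(\ref{orth}) gives
\[
F_\mu(F_{\nu\,\vdash_m\mu}(z))
=z-K_{\nu\,\vdash_m\mu}(z)-K_{\mu\,\vdash_{m+1}\nu}(z),
\]
so the second limit and its error bound follow from (\ref{bool}) in the same way.
Finally, $F_{\nu\,\vdash_m\mu}(z)\to F_{\nu\,\boxright\,\mu}(z)\in\C^+$ and $F_\mu$ is
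continuous, whence $F_{\mu\,\boxplus\,\nu}=F_\mu\circ F_{\nu\,\boxright\,\mu}$. This
identity and its twin are the remaining equalities in (\ref{dec}).
\end{proof}

\begin{remark}
If $\sigma_m$ and $\sigma$ are probability measures and $G_{\sigma_m}\to G_\sigma$
pointwise on $\C^+$, then $\sigma_m\to\sigma$ weakly \cite[Theorem 2.4.4]{AGZ}. Hence
$\mu\vdash_m\nu$ converges weakly to $\mu\boxright\nu$, and both
$(\mu\vdash_m\nu)\uplus(\nu\vdash_m\mu)$ and $\mu\vartriangleright(\nu\vdash_m\mu)$
converge weakly to $\mu\boxplus\nu$.
\end{remark}

\begin{remark}
Subordination was not assumed above. For compactly supported measures it is a
consequence: by (\ref{dec}), the analytic self-maps
$\omega_1=F_{\nu\,\boxright\,\mu}$ and $\omega_2=F_{\mu\,\boxright\,\nu}$ of $\C^+$
satisfy
\[
F_{\mu\,\boxplus\,\nu}(z)=F_\mu(\omega_1(z))=F_\nu(\omega_2(z))
=\omega_1(z)+\omega_2(z)-z .
\]
The independence properties of replicas and branches established in \cite{L} are
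neither used nor reproved here.
\end{remark}

\begin{example}
Let $\mu=\nu=\frac12(\delta_{-1}+\delta_1)$. Then $K_\mu(w)=1/w$ and
$f_{\mu,w}(t)=t/w$. In the proof of Theorem \ref{rate} we have $p_j=k_jY_j$, and the
numbers $k_j=1/(z-k_{j-1})$ are the convergents of a periodic continued fraction.
Their limit is $\kappa=\frac12(z-\sqrt{z^2-4})$, with the square root taken in $\C^+$.
By (\ref{bool}), $F_{\mu\,\boxplus\,\mu}(z)=z-2\kappa=\sqrt{z^2-4}$, and we recover
the arcsine law on $[-2,2]$.
\end{example}

\renewcommand{\refname}{\centerline{\normalsize\normalfont\scshape Bibliography}}
\end{document}
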